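# The Dimension of Task-Model Metrics for Worst-Case Model Reusability Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Synergistic learning [Ding et al., 2022] scores a pre-trained model by the cosine between a task embedding and a model embedding. We determine how large these embeddings must be for the ranking to hold in the worst case over models. We consider $L$-way tasks over $C\ge L^{60}$ classes, with $L$ large, and all models that map each class to one of $L$ source labels. For separately computed embeddings, dimension $C^{\Theta(\sqrt L)}$ is necessary and sufficient, even to rank models of 99% transfer accuracy above models of 1% accuracy. For any fixed accuracy gap below $1/2$, the same holds when each task class attends to the model and the results are averaged. Replacing the average by a maximum gives an exact ranking in dimension $L$. The proof establishes a sign-rank bound for gap image size that is tight up to a constant factor in the exponent.

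## 1 Introduction

Model reusability evaluation (MRE) predicts which pre-trained model will transfer best to a target task. When the target dataset is small, Ding et al. [2022] learn the predictor in advance as a task-model metric. Their metric is meant to apply to models that were absent during training. They propose two architectures. The basic one embeds the task and the model separately. The one for classification uses attention to make the model embedding depend on the task.

Their theory compares the learned metric with the best metric of the same architecture. It suggests improving the metric through more tasks, more models and lower feature variance. This leaves open how good the best metric can be.

We study this question for head re-training, in an environment where features have no variance and one example per class reveals the transfer accuracy exactly. Any remaining error is due to the architecture. Our contributions are as follows.

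**Problem formulation.** We describe a cosine metric by its dimension $d$ and by the number $r$ of task classes that interact jointly with the model before averaging. The basic architecture has $r=0$. Class-wise attention followed by averaging has $r=1$.

**Theoretical analysis.** Let $L$ be large and $C\ge L^{60}$. If $r+\log_C d$ is below a small multiple of $\sqrt L$, then on almost every task the metric fails to order some pair of models with very different accuracies. The difference can be any constant below $1/2$, or below $1$ when $r=0$. The encoders may be arbitrary functions.

**Model design.** We match the lower bound up to a constant factor in $r+\log_C d$. We also show that max pooling removes the obstruction in this environment.

The lower bound is a worst-case statement over models. Section 6 shows that this restriction is necessary.

## 2 Problem Setup

### 2.1 A Noiseless MRE Environment

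There are $C$ classes, each consisting of a single input. A task is a set $T\subseteq[C]$ of $L$ equally likely classes. A pre-trained model is any map $h:[C]\to\{0,\dots,L-1\}$. Its frozen feature on class $y$ is the one-hot vector $e_{h(y)}$.

The transfer strategy fits a head of minimum training error to $K\ge1$ examples per class. Among the task classes that share a source label, exactly one is then predicted correctly. The transfer accuracy is therefore
$$\mathrm{acc}(T,h)=|h(T)|/L .$$
The task determines the target dataset. Hence the sample-independence assumption of Ding et al. [2022] holds exactly, and the training error is an unbiased validation function with zero variance.

### 2.2 Task-Model Metrics

For $0\le r\le L$, an *$(r,d)$-scorer* is a function
$$s(T,h)=\cos\Big(\phi(T),\ \sum_{U\subseteq T,\ |U|=r}\psi(U,h)\Big),\tag{1}$$
where $\phi$ and $\psi$ are arbitrary maps into $\mathbb R^d$ and both arguments of the cosine are nonzero. Larger scores indicate better models. Using an average in place of the sum gives the same score.

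For $r=0$, the second argument depends only on $h$. This covers the basic model of Ding et al. [2022, Section 4.2], with any backbones and any model specification.

In their classification model, each task class attends to the model's classes through its own feature, and the resulting vectors are aggregated. With averaging as the aggregator, this is the case $r=1$. The set-to-set task module is absorbed into $\phi$. Larger $r$ corresponds to the $r$-ary pooling of Murphy et al. [2019].

For $\Delta\in(0,1)$, we call $s$ *$\Delta$-faithful on $T$* if, for all models $h,h'$,
$$\mathrm{acc}(T,h)-\mathrm{acc}(T,h')\ge\Delta\quad\Longrightarrow\quad s(T,h)>s(T,h').$$
It has *margin $\gamma$* on $T$ if all these score differences are at least $\gamma$. Faithfulness asks less than the ranking objective of synergistic learning, since it ignores close pairs and comparisons across tasks.

## 3 Theoretical Analysis

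In this section we state the lower bound and the result on which it rests. All proofs are in the appendix (Section A).

**Theorem 3.1.** *For every $\Delta\in(0,1)$ there are $c>0$ and $L_0$ such that the following hold whenever $L\ge L_0$ and $C\ge L^{60}$.*

1. *Suppose that $r=0$ or $\Delta<1/2$. An $(r,d)$-scorer with $r+\log_C d\le c\sqrt L$ is $\Delta$-faithful on at most a $C^{-c\sqrt L}$ fraction of the tasks.*
2. *A $(0,d)$-scorer of any dimension is $\Delta$-faithful with margin $C^{-c\sqrt L}$ on at most a $C^{-c\sqrt L}$ fraction of the tasks.*

The theorem has three consequences. First, take $\Delta=0.99$ and a basic metric of dimension at most $C^{c\sqrt L}$. On almost every task, some model of accuracy at most 1% scores at least as well as some model of accuracy at least 99%. No amount of training or feature pre-training changes this.

Second, for gaps below $1/2$, class-wise attention followed by averaging still needs dimension $C^{\Omega(\sqrt L)}$. So does attention from pairs or triples of task classes.

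Finally, the triplet loss asks for a fixed margin. By part 2, the basic architecture cannot provide one for all models in any dimension.

We now state the underlying result. Fix $\varepsilon\in(0,1/2)$, and let
$$R=\lfloor(1-\varepsilon/2)n\rfloor,\qquad \Sigma=\{0,\dots,R\}.$$
A word in $\Sigma^n$ is *rich* if it contains at least $(1-\varepsilon)n$ distinct nonzero symbols, and *poor* if it contains at most $\varepsilon n$. A table $W\in\Sigma^{n\times m}$ and a pointer $x\in[m]^n$ select the word $W_x=(W_{1,x_1},\dots,W_{n,x_n})$.

Consider a real matrix $A$ with rows $x$ and columns $W$. Row $x$ is *separating* if $A(x,W)>0$ whenever $W_x$ is rich and $A(x,W)<0$ whenever $W_x$ is poor.

**Theorem 3.2.** *There is $c_0=c_0(\varepsilon)>0$ such that the following hold for all large $n$. Let $D=\lfloor c_0\sqrt n\rfloor$, let $\lambda\ge n^{28}$ be an integer, and let $m=\lambda^2$.*

1. *The fraction of separating rows of $A$ is at most $10\,\mathrm{rank}(A)\,\lambda^{-D/4}$.*
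2. *Suppose that $A(x,W)=\langle u_x,v_W\rangle$ for unit vectors. For $\gamma>0$, the fraction of rows in which every rich entry exceeds every poor entry by at least $\gamma$ is at most $2\lambda^{-D/4}/\gamma$.*

Together with Theorem 4.1, this shows that the sign-rank of the rich-versus-poor problem is $m^{\Theta(\sqrt n)}$ in this range of $m$.

The proof uses two product distributions on symbol counts whose moments agree up to degree $D$. One is typically rich and the other typically poor. The difficulty is that the counts may sum to more than $n$. Our bound on the probability of this event is only $e^{-\Omega(n/D)}$, while the comparison of polynomial norms loses $n^{O(D)}$. Combining these directly would lose a logarithmic factor in the degree.

We avoid the loss by making the large counts nearly geometric. Binomial thinning preserves both geometric distributions and polynomial degree, which reduces the relevant loss to $e^{O(D)}$.

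## 4 MRE Models

In this section we give scorers that match the lower bound, and a change of architecture that escapes it.

### 4.1 Average Pooling

**Theorem 4.1.** *Let $C\ge L\ge2$, $\Delta\in(0,1)$ and $k=\min\{L,\lceil\frac12\sqrt L\ln(6/\Delta)\rceil\}$. There are a $(0,C^k+1)$-scorer and a $(k,2)$-scorer that are $\Delta$-faithful on every task.*

Both scorers count the subsets of at most $k$ task classes that the model merges. For fixed $\Delta<1/2$, large $L$ and $C\ge L^{60}$, the least value of $r+\log_C d$ that allows faithfulness on every task is therefore $\Theta(\sqrt L)$.

### 4.2 Max Pooling

Let task class $y$ attend to its source label and retrieve $e_{h(y)}\in\mathbb R^L$. Aggregate these vectors by a coordinate-wise maximum, and use the all-ones task embedding. The score is
$$\cos\Big(\mathbf 1,\ \max_{y\in T}e_{h(y)}\Big)=\frac{|h(T)|}{\sqrt{L\,|h(T)|}}=\sqrt{\mathrm{acc}(T,h)} .$$
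It orders all task-model pairs correctly, and it is $\Delta$-faithful with margin $\Delta/2$. Thus, in the regime above, changing the pooling operation reduces the dimension from $C^{\Theta(\sqrt L)}$ to $L$.

## 5 Related Work

**Metrics for MRE.** Achille et al. [2019] embed tasks together with a fixed collection of models. For $N$ fixed models, dimension $N$ suffices by tabulating their accuracies. Ding et al. [2022] extend the approach to unseen models and bound the excess risk within an architecture. Our results concern the approximation error, which their bound does not address.

**Dimension of embeddings.** Weller et al. [2025] relate retrieval embeddings to sign-rank. Jayaram [2026] and Jayaram et al. [2026] prove dimension lower bounds for approximating multi-vector similarities. Agarwal et al. [2026] separate single-vector from multi-vector ranking using the Minsky–Papert pattern matrix. Our bound needs only a constant gap in the target score, and it also covers model embeddings that depend on the task through (1).

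**Gap image size.** Bouland et al. [2017] prove $\tilde\Omega(n^{1/4})$ unbounded-error query bounds for gap problems such as entropy approximation, and obtain a related communication separation. Bun et al. [2020] prove that image size testing has approximate degree $\tilde\Omega(\sqrt n)$. They remark that the method of Bun and Thaler [2019] extends this to threshold degree. Kayal et al. [2026] derive quantum query lower bounds for image size testing from moment matching. Sherstov and Wu [2019] analyze the threshold degree of surjectivity and prove near-optimal sign-rank bounds for $\mathrm{AC}^0$.

Degree lower bounds alone do not give sign-rank lower bounds. We know of no earlier sign-rank bound for gap image size that is tight up to a constant factor in the exponent.

**Techniques.** Combining pattern matrices [Sherstov, 2011] with the normalization of Forster [2002] is due to Razborov and Sherstov [2010]. Our interpolation nodes adapt those of Špalek [2008]. The use of their tail decay to control the total count comes from Bun et al. [2020]. Moment matching and Chebyshev polynomials are also standard in support size estimation [Wu and Yang, 2019]. The main additions here are the thinning argument of Lemma A.6 and the reduction for pooled cosines in Section A.4.

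## 6 Limitations and Future Work

**Worst-case models.** Theorem 3.1 does not give a constant ranking risk under a fixed distribution. The probabilistic polynomials of Aspnes et al. [1994] show that no such bound holds at dimension $C^{\Theta(\sqrt L)}$.

**Proposition 6.1.** *Let $C\ge L\ge2$, $\Delta\in(0,1)$ and $\delta\in(0,1/2)$. For every distribution on triples $(T,h,h')$, there is a $(0,d)$-scorer with $\log_C d=O(\log L\cdot\log\frac1{\Delta\delta})$ that violates the faithfulness implication with probability at most $\delta$.*

The optimal dimension for a fixed distribution remains open.

**Parameters and architectures.** The lower bound is asymptotic and gives no numerical guarantee for five-way tasks. We have not optimized the exponent $60$. A nonlinear layer after the model-side pooling falls outside (1), as do attention queries that depend on the whole task.

## A Theoretical Results

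### A.1 Technical Tools

We use two published results and an elementary extrapolation bound.

**Lemma A.1** (Bennett [1962], weakened form). *Let $X_i\in[0,D]$ be independent, with variances summing to at most $v$. For $u>0$,*
$$\Pr\Big[\sum_i(X_i-\mathbb EX_i)\ge u\Big]\le\Big(\frac{ev}{uD}\Big)^{u/D}.$$

**Lemma A.2** (Forster [2002]). *Let $v_1,\dots,v_N\in\mathbb R^d$, with $N\ge d$ and every $d$ of them linearly independent. There is an invertible $B$ such that the vectors $v_i'=Bv_i/\|Bv_i\|$ satisfy $\frac1N\sum_i v_i'v_i'^\top=I/d$.*

**Lemma A.3.** *Every subinterval of $[0,1]$ of length $b>0$ contains points $\rho_0,\dots,\rho_D$ with weights $c_i$ such that $\sum_i|c_i|\le(2e/b)^D$ and $f(1)=\sum_ic_if(\rho_i)$ for every polynomial $f$ of degree at most $D$.*

*Proof.* Interpolate at points spaced $b/D$ apart. The Lagrange weights satisfy $|c_i|\le(D/b)^D/(i!(D-i)!)$. Their absolute sum is at most $(2D/b)^D/D!\le(2e/b)^D$. □

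### A.2 Polynomials That Almost Separate Rich and Poor Words

A function on $\Sigma^n$ has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ positions. Our goal is Lemma A.7. It says that if such a function nearly separates rich from poor words, then its symmetrization is nearly zero.

We choose $c_0$ small in terms of $\varepsilon$, and then $n$ large in terms of both. Implied constants may depend on $\varepsilon$ and $c_0$. Set
$$a=\lceil64/\varepsilon\rceil,\qquad g=2a^3D,\qquad \kappa=D^{-3/2}.$$
Let $G_b(t)=\frac1{b+1}\big(\frac b{b+1}\big)^t$ be the geometric law on $\mathbb N=\{0,1,\dots\}$ with mean $b$.

**Lemma A.4.** *There are probability laws $\mu_+,\mu_-$ on $\mathbb N$ whose moments agree up to degree $D$, and such that:*

1. *$\mu_+(1)\ge1-\varepsilon/8$ and $\mu_-(0)\ge1-\varepsilon/8$.*
2. *Each has mean at most $1+\varepsilon/8$, second moment $O(\sqrt D)$, and $2D$-th moment at most $n^{2D}$.*
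3. *$\mu_\pm(t)\ge n^{-2}$ for $t\le D$.*
4. *For some $Z\ge1$ and all $t>D$, we have $\kappa G_g(t)\le Z\mu_\pm(t)\le2\kappa G_g(t)$.*

*Proof.* Take the nodes $0$, $a$, $a^2$, and $a^3j^2$ for $1\le j\le D$. Lagrange interpolation gives $f(1)=\sum_t\ell_tf(t)$ for $\deg f\le D$. Here $\ell_t=0$ off the nodes, and on the nodes
$$\ell_0=\prod_{u\ne0}\Big(1-\frac1u\Big),\qquad \ell_t=\frac1t\prod_{u\ne0,t}\frac{u-1}{u-t}\quad(t\ne0),$$
with products over nodes $u$. The inequality $\prod(1-x_i)\ge1-\sum x_i$ for $x_i\in[0,1]$ gives
$$\ell_0\ge1-2/a,\qquad 0<\ell_a\le2/a,\qquad|\ell_{a^2}|\le4/a^3 .$$
For the other nodes we use
$$\prod_{i\in[D]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2(D!)^2}{(D-j)!(D+j)!}=2\prod_{i=1}^j\Big(1-\frac j{D+i}\Big)\le2e^{-j^2/(2D)}.$$
Thus, for $t=a^3j^2$,
$$|\ell_t|\le\frac1t\cdot\frac{2a}t\cdot\frac{2a^2}t\cdot2e^{-t/g}=8a^3t^{-3}e^{-t/g}.\tag{2}$$
It follows that $\sum_{t\ge a^2}t|\ell_t|\le5/a$ and $\sum_tt^2|\ell_t|=O(1)$.

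Let $\ell^+$ and $\ell^-$ be the positive and negative parts of $\ell$, and define
$$\mu_+(t)=\frac{\mathbf 1[t=1]+\ell_t^-+\kappa G_g(t)}Z,\qquad\mu_-(t)=\frac{\ell_t^++\kappa G_g(t)}Z .$$
The interpolation identity shows that one constant $Z$ normalizes both laws and that their moments agree up to degree $D$. Since $\ell^-$ is supported on $t\ge a^2$, we have $1\le Z\le1+6/a$. This gives item 1.

The common mean is at most $1+5/a+\kappa g\le1+\varepsilon/8$. The second moment is at most $O(1)+\kappa(2g^2+g)=O(\sqrt D)$.

Each law is a mixture of $G_g$ and a law on $[0,a^3D^2]$. The law $G_g$ is stochastically dominated by an exponential variable of mean $g+1$, so its $L^{2D}$ norm is at most $2D(g+1)$. For small $c_0$, both this quantity and $a^3D^2$ are at most $n$. This completes item 2.

Finally, $\kappa G_g(t)\ge\kappa e^{-t/g}/(g+1)=\Omega(D^{-5/2})\,e^{-t/g}$. This gives item 3. Together with (2) and $D>a^2$, it gives item 4. □

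In the next two lemmas, $t=(t_1,\dots,t_R)$ has law $\mu_+^{\otimes R}$ or $\mu_-^{\otimes R}$, and norms refer to that law. Write $|t|=\sum_it_i$. A coordinate is *light* if it is at most $D$, and *heavy* otherwise. Let $P$ be any polynomial in $t$ of total degree at most $D$.

**Lemma A.5.** *Both $\|P\|_2$ and $\max_{t\in\mathbb N^R,\,|t|\le n}|P(t)|$ are at most $n^{6D}\|P\|_1$.*

*Proof.* Fix a point $t$ whose coordinates are all light. Form $X^\rho$ by independently keeping each coordinate with probability $\rho$, and otherwise drawing it from $\mu_\pm$. Each monomial of $P$ involves at most $D$ variables. Hence $\mathbb EP(X^\rho)$ is a polynomial in $\rho$ of degree at most $D$, with value $P(t)$ at $\rho=1$.

For $\rho\le n^{-3}$, Lemma A.4(3) bounds the density of $X^\rho$ with respect to $\mu_\pm^{\otimes R}$ by $(1+\rho n^2)^R\le e$. Lemma A.3 now gives
$$|P(t)|\le e(2en^3)^D\|P\|_1 .$$

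For general $t\in\mathbb N^R$, use the Newton expansion $P(t)=\sum_{|\alpha|\le D}b_\alpha\prod_i\binom{t_i}{\alpha_i}$. Each $b_\alpha$ is a finite difference at $0$ of order at most $D$, so $|b_\alpha|$ is at most $2^D$ times the preceding bound. Also,
$$\sum_{|\alpha|\le D}\prod_i\binom{t_i}{\alpha_i}=\sum_{k\le D}\binom{|t|}k\le(1+|t|)^D.$$
Hence $|P(t)|\le n^{4D}(1+|t|)^D\|P\|_1$. Both claims follow, because $1+n\le n^2$ and, by Lemma A.4(2), $\|1+|t|\|_{2D}\le1+Rn\le n^2$. □

Let $\sigma(t)$ be the number of nonzero coordinates. The count vectors of rich and poor words form the sets
$$E_+=\{|t|\le n,\ \sigma(t)\ge(1-\varepsilon)n\},\qquad E_-=\{|t|\le n,\ \sigma(t)\le\varepsilon n\}.$$
The key lemma shows that no low-degree polynomial can concentrate outside them.

**Lemma A.6.** *Under $\mu_\pm^{\otimes R}$, we have $\mathbb E\big[|P|\,\mathbf 1[t\notin E_\pm]\big]\le\frac14\|P\|_1$.*

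*Proof.* We cover the complement of $E_\pm$ by two events $B_1$ and $B_2$.

*The event $B_1$.* This is the union of three events, each of probability at most $n^{-14D}$.

- More than $70D$ coordinates are heavy. Each coordinate is heavy with probability at most $2\kappa$, so this event has probability at most $(2e\kappa n/(70D))^{70D}$. The base is $O(n^{-1/4})\le n^{-1/5}$.
- The light coordinates sum to more than $(1-\varepsilon/4)n$. Their expected sum is at most $(1-3\varepsilon/8)n$. Apply Lemma A.1 to $t_i\mathbf 1[t_i\le D]$ with $u=\varepsilon n/8$ and $v=O(n\sqrt D)$. The base is again $O(n^{-1/4})$, and $u/D\ge70D$ for small $c_0$.
- The condition on $\sigma(t)$ fails. Its mean is at least $(1-5\varepsilon/8)n-1$ under $\mu_+^{\otimes R}$ and at most $\varepsilon n/8$ under $\mu_-^{\otimes R}$. Hoeffding's inequality gives probability $e^{-\Omega(n)}$.

By Cauchy–Schwarz and Lemma A.5,
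$$\mathbb E[|P|\mathbf 1_{B_1}]\le\sqrt3\,n^{-D}\|P\|_1\le\tfrac18\|P\|_1.$$

*The event $B_2$.* Here at most $70D$ coordinates are heavy, but their sum exceeds $\varepsilon n/4$.

Condition on the set of heavy coordinates, of size $k\le70D$, and on all light values. Write the heavy values as $D+1+w_i$. Then $P$ becomes a polynomial $Q(w)$ of degree at most $D$.

The $w_i$ are conditionally independent. By Lemma A.4(4) and memorylessness, the law of each lies between $\frac12G_g$ and $2G_g$. For small $c_0$ we have $k(D+1)\le\varepsilon n/8$, so $B_2$ implies $|w|>\varepsilon n/8$.

Write $\mathbb E_b$ for expectation under $G_b^{\otimes k}$. Since $G_g(j)\le2e^{-j/(2g+2)}G_{2g}(j)$,
$$\mathbb E_g\big[|Q|\,\mathbf 1[|w|>\varepsilon n/8]\big]\le2^ke^{-\varepsilon n/(16(g+1))}\,\mathbb E_{2g}|Q|.\tag{3}$$

Now thin $w$ by replacing each $w_i$ with an independent $\mathrm{Bin}(w_i,\rho)$ variable. For fixed $w$, the expectation of $Q$ after thinning is a polynomial in $\rho$ of degree at most $D$. Its value at $\rho=1$ is $Q(w)$.

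Thinning maps $G_{2g}$ to $G_{2\rho g}$, as the generating function $1/(1+b(1-z))$ of $G_b$ shows. For $\rho\in[1/4,1/2]$ we have $G_{2\rho g}\le2G_g$ pointwise. Lemma A.3 on this interval therefore gives
$$\mathbb E_{2g}|Q|\le(8e)^D2^k\,\mathbb E_g|Q|.\tag{4}$$

Passing from the conditional law to $G_g^{\otimes k}$ and back costs a factor $4^k$. By (3) and (4), the conditional expectation of $|P|\mathbf 1_{B_2}$ is at most that of $|P|$ multiplied by
$$16^{70D}(8e)^D\exp\Big(-\frac{\varepsilon D}{48a^3c_0^2}\Big).$$
Here we used $g+1\le3a^3D$ and $n\ge D^2/c_0^2$. This factor is at most $1/8$ for small $c_0$. Averaging over the conditioning completes the proof. □

For $q:\Sigma^n\to\mathbb R$, let $q^{\rm sym}$ be its average over all permutations of the positions.

**Lemma A.7.** *Let $\eta\ge0$, and let $q$ have degree at most $D$. If $q\ge-\eta$ on rich words and $q\le\eta$ on poor words, then $|q^{\rm sym}|\le8n^{6D}\eta$ everywhere.*

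*Proof.* We symmetrize as in Ambainis [2005]. Let $t_i$ count symbol $i$, and write $(t)_k$ for the falling factorial. Consider the indicator that $k$ given positions carry given symbols, with symbol $i$ used $k_i$ times. Its symmetrization is $\prod_{i=0}^R(t_i)_{k_i}/(n)_k$. Substituting $t_0=n-\sum_{i\ge1}t_i$ shows that $q^{\rm sym}=P(t_1,\dots,t_R)$ with $\deg P\le D$.

On $E_+$ we have $P\ge-\eta$, and hence $P\ge|P|-2\eta$. Write $\mathbb E_\pm$ for expectation under $\mu_\pm^{\otimes R}$. Lemma A.6 gives
$$\mathbb E_+P\ge\tfrac12\mathbb E_+|P|-2\eta .$$
The same argument for $-P$ on $E_-$ gives $\mathbb E_-P\le2\eta$. Moment matching gives $\mathbb E_+P=\mathbb E_-P$. Therefore $\mathbb E_+|P|\le8\eta$, and Lemma A.5 finishes the proof. □

### A.3 Proof of Theorem 3.2

Draw the entries of $W$ independently. Each nonzero symbol has probability $1/(\lambda R)$, and $0$ has probability $1-1/\lambda$. We first show that, for typical $x$, conditioning on $W_x$ leaves a function of nearly low degree.

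**Lemma A.8.** *Let $\|v(W)\|\le1$ and $\|u_x\|\le1$, and put $p_x(z)=\mathbb E[\langle u_x,v(W)\rangle\mid W_x=z]$. There are functions $q_x$ of degree at most $D$ and numbers $\eta_x\ge0$ such that*
$$\|p_x-q_x\|_\infty\le\eta_x,\qquad\mathbb Eq_x(W_x)=\mathbb Ep_x(W_x),\qquad\mathbb E_x\eta_x\le(n^2/\lambda)^{D/2},$$
*where the last expectation is over uniform $x$.*

*Proof.* Let $v=\sum_Sv_S$ be the orthogonal Efron–Stein decomposition over sets $S$ of table cells. The component $v_S$ depends only on the cells in $S$ and has mean zero in each of them. Moreover, $\sum_S\|v_S\|_2^2\le1$.

Let $S(x,I)=\{(i,x_i):i\in I\}$. Then $p_x=\sum_{I\subseteq[n]}\langle u_x,v_{S(x,I)}\rangle$. Let $q_x$ be the part with $|I|\le D$, and put
$$\eta_x=\sum_{|I|>D}\|v_{S(x,I)}\|_\infty.$$
The first two claims follow.

Every symbol has probability at least $1/(\lambda n)$, so $\|v_S\|_\infty\le(\lambda n)^{|S|/2}\|v_S\|_2$. There are $\binom nkm^k$ sets $S(x,I)$ of size $k$, and a uniform $x$ selects each with probability $m^{-k}$. By Cauchy–Schwarz,
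$$\mathbb E_x\eta_x\le\sum_{k>D}(\lambda n)^{k/2}m^{-k}\sqrt{\tbinom nkm^k}\le\sum_{k>D}(n^2/\lambda)^{k/2}\le(n^2/\lambda)^{D/2}.\qquad\square$$

*Proof of part 1.* We may assume that some row is separating. Factor $A(x,W)=\langle u_x,v_W\rangle$ in dimension $d=\mathrm{rank}(A)$.

The law of $W$ has positive rational probabilities, so it is the image of a uniform variable $\omega$ on a finite set. This set has at least as many elements as $A$ has columns, and hence at least $d$.

Give each $\omega$ a copy of $v_{W(\omega)}$. Perturb these copies into general position while preserving the finitely many strict inequalities of the separating rows. Apply Lemma A.2, and replace each nonzero $u_x$ by the normalization of $B^{-\top}u_x$. This preserves signs and gives unit vectors $v_\omega$ with
$$\mathbb E\langle u_x,v_\omega\rangle^2=1/d$$
for every separating row $x$.

Fix such a row. Except with probability $\binom n{D+1}\lambda^{-D-1}\le(n/\lambda)^D$, the word $W_x$ has at most $D\le\varepsilon n$ nonzero positions and is therefore poor. Hence
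$$\mathbb E\langle u_x,v_\omega\rangle\le-\mathbb E|\langle u_x,v_\omega\rangle|+2(n/\lambda)^D\le-1/d+2(n/\lambda)^D.\tag{5}$$

Apply Lemma A.8 to $v(W)=\mathbb E[v_\omega\mid W]$. The function $p_x$ is positive on rich words and negative on poor words. Thus $q_x$ satisfies Lemma A.7 with $\eta=\eta_x$.

The law of $W_x$ is invariant under permuting positions, so the left side of (5) equals $\mathbb Eq_x^{\rm sym}(W_x)$. Every separating row therefore satisfies
$$1/d\le2(n/\lambda)^D+8n^{6D}\eta_x .$$
By Markov's inequality and $\lambda\ge n^{28}$, the fraction of such rows is at most
$$d\big[2(n/\lambda)^D+8(n^{14}/\lambda)^{D/2}\big]\le10d\lambda^{-D/4}.\qquad\square$$

*Proof of part 2.* Apply Lemma A.8 to the given vectors. Suppose that row $x$ has the stated gap and that $\gamma>2\eta_x$. For some constant $\tau$, the function $q_x-\tau$ is then positive on rich words and negative on poor words. Lemma A.7 with $\eta=0$ says that its symmetrization vanishes. This is impossible, because rich words exist and remain rich under permutations.

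Hence $\eta_x\ge\gamma/2$ on every such row. Markov's inequality bounds their fraction by $2(n^2/\lambda)^{D/2}/\gamma\le2\lambda^{-D/4}/\gamma$. □

### A.4 Proof of Theorem 3.1

Choose $\varepsilon>0$ with $1-4\varepsilon\ge\Delta$. If $\Delta<1/2$, also require $1/2-3\varepsilon\ge\Delta$. For a given task, call a model *top* if its accuracy is at least $1-2\varepsilon$, *middle* if it is within $\varepsilon$ of $1/2$, and *bottom* if it is at most $2\varepsilon$.

**Lemma A.9.** *Fix one of the pairs (top, bottom), (top, middle), (middle, bottom). A real matrix $F(T,h)$ is positive on all models of the first type and negative on all models of the second type for at most a $10\,\mathrm{rank}(F)\,C^{-c_0\sqrt L/24}$ fraction of tasks.*

*Proof.* Take $n=L$ for the first pair and $n=\lfloor L/2\rfloor$ for the others. Let $\lambda=\lfloor\sqrt{C/(2L)}\rfloor$ and $m=\lambda^2$. For large $L$, we have $\lambda\ge\max\{n^{28},C^{1/3}\}$, $D\ge c_0\sqrt L/2$ and $nm+L\le C$.

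Uniformly at random, place distinct classes in an $n\times m$ array and choose a set $Y$ of $L-n$ further classes. A pointer $x$ defines the task $T_x$ consisting of $Y$ and the selected array entries. For every $x$, this task is uniformly distributed.

A table $W$ defines a model $h_W$ that labels the array according to $W$. For the pair (top, middle), it gives the classes in $Y$ the distinct labels $R+1,\dots,R+L-n$, which are at most $L-1$. All remaining classes receive label $0$. The accuracies are as follows.

| Pair | $W_x$ rich | $W_x$ poor |
|---|---|---|
| (top, bottom) | at least $1-\varepsilon$ | at most $2\varepsilon$ |
| (top, middle) | at least $1-\varepsilon$ | in $[1/2,\,1/2+\varepsilon]$ |
| (middle, bottom) | in $[1/2-\varepsilon,\,1/2]$ | at most $2\varepsilon$ |

If $T_x$ has the stated property, then row $x$ of the matrix $F(T_x,h_W)$ is separating. This matrix has rank at most $\mathrm{rank}(F)$. Apply Theorem 3.2(1) and average over the placement. □

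*Part 1 for $r=0$.* The matrix $s$ has rank at most $d$. On each faithful task, some threshold $\tau(T)$ lies strictly between the top and bottom scores. Set $\tau(T)=0$ on the other tasks, and apply Lemma A.9 to $s-\tau$, which has rank at most $d+1$.

*Part 1 for $r\ge1$ and $\Delta<1/2$.* Normalize $\phi(T)$ to unit length. Let $\Psi(T,h)$ be the sum in (1), and put
$$N=\langle\phi,\Psi\rangle,\qquad M=\|\Psi\|^2,$$
so that $s=N/\sqrt M$. Expanding over the subsets $U$ gives
$$N=\sum_{U}\sum_{j=1}^d\big(\mathbf 1[U\subseteq T]\phi_j(T)\big)\psi_j(U,h),\qquad M=\sum_{U,U'}\mathbf 1[U\cup U'\subseteq T]\,\langle\psi(U,h),\psi(U',h)\rangle.$$
Thus $\mathrm{rank}(N)\le dC^r$ and $\mathrm{rank}(M)\le C^{2r}$. For any thresholds $\tau(T)$, the matrix with entries
$$F=N^2-\tau(T)^2M=M\,\big(s^2-\tau(T)^2\big)$$
has rank at most $2(dC^r)^2$.

On a faithful task, top scores exceed middle scores, which exceed bottom scores. At least one of three cases applies.

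Case 1: All middle scores are nonnegative. Choose $\tau(T)>0$ strictly between the middle and top scores. Then $F$ is positive on top models and negative on middle models.

Case 2: All middle scores are nonpositive. Choose $\tau(T)<0$ strictly between the bottom and middle scores. Then $-F$ is positive on middle models and negative on bottom models.

Case 3: Middle scores of both signs occur. Then $N$ is positive on top models and negative on bottom models.

Assign each faithful task to one applicable case, set all unspecified thresholds to $0$, and apply Lemma A.9 to $F$, $-F$ and $N$.

For both $r=0$ and $r\ge1$, the fraction of faithful tasks is therefore at most
$$60(dC^r)^2C^{-c_0\sqrt L/24}.$$
Take $c=c_0/100$. Since $dC^r\le C^{c\sqrt L}$, this is at most $C^{-c\sqrt L}$ for large $L$.

*Part 2.* Use the placement of Lemma A.9 for the pair (top, bottom), and apply Theorem 3.2(2) with $\gamma=C^{-c\sqrt L}$. The fraction of tasks is at most $2C^{c\sqrt L-c_0\sqrt L/24}\le C^{-c\sqrt L}$. □

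### A.5 Proof of Theorem 4.1

We first find a polynomial $p$ of degree at most $k$ with $p(0)=0$ and $|p(t)-1|\le\Delta/3$ for $t=1,\dots,L$. If $k=L$, interpolation suffices. Otherwise, let $Q_k$ be the Chebyshev polynomial of degree $k$ and set
$$p(t)=1-Q_k\Big(\frac{L+1-2t}{L-1}\Big)\Big/Q_k\Big(\frac{L+1}{L-1}\Big).$$
On $[1,L]$, the numerator has absolute value at most $1$. The denominator is at least
$$\frac12\Big(\frac{\sqrt L+1}{\sqrt L-1}\Big)^k\ge\frac12e^{2k/\sqrt L}\ge\frac3\Delta.$$

It follows that $F(T,h)=\frac1L\sum_zp(|T\cap h^{-1}(z)|)$ is within $\Delta/3$ of $\mathrm{acc}(T,h)$. Write $p(t)=\sum_{j=1}^kp_j\binom tj$. Then
$$F(T,h)=\sum_{U\subseteq T,\ 1\le|U|\le k}\beta(U,h),\tag{6}$$
where $\beta(U,h)=p_{|U|}/L$ if $h$ is constant on $U$, and $\beta(U,h)=0$ otherwise.

For the first scorer, index coordinates by the at most $C^k$ sets $U\subseteq[C]$ with $1\le|U|\le k$. Embed $T$ as $(\mathbf 1[U\subseteq T])_U$ and $h$ as $(\beta(U,h))_U$. Add one coordinate, zero for tasks, that gives all model vectors the same positive norm. The cosine is then a positive constant multiple of $F$.

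For the second scorer, take $\phi=(1,0)$. For $|V|=k$, set
$$\psi(V,h)=\Big(\sum_{\emptyset\ne U\subseteq V}\beta(U,h)\Big/\binom{L-|U|}{k-|U|},\ \ 1\Big).$$
The pooled vector is $\big(F,\binom Lk\big)$, so the cosine is strictly increasing in $F$. Both scorers are therefore $\Delta$-faithful. □

### A.6 Proof of Proposition 6.1

Fix $T$ and $h$, and draw $J=\lceil5\Delta^{-2}\ln(8/\delta)\rceil$ independent uniform labels. By Hoeffding's inequality, the fraction lying in $h(T)$ is within $\Delta/3$ of $\mathrm{acc}(T,h)$, except with probability $\delta/4$.

For $1\le i\le\lceil\log_2L\rceil+1$ and $1\le j\le\lceil8\ln(4J/\delta)\rceil$, let $Y_{ij}$ contain each class independently with probability $2^{-i}$. For each sampled label $z$, replace the indicator of $z\in h(T)$ by
$$1-\prod_{i,j}\big(1-|T\cap h^{-1}(z)\cap Y_{ij}|\big).$$
This is correct when $t=|T\cap h^{-1}(z)|$ is zero. Otherwise, some $i$ has $t2^{-i}\in(1/4,1/2]$, and each factor with that $i$ vanishes independently with probability at least $1/8$. Hence all $J$ replacements are correct, except with probability $\delta/4$.

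The average of the replacements is a polynomial in the indicators $\mathbf 1[y\in T]$. It has no constant term and has degree $k=O(\log L\cdot\log\frac1{\Delta\delta})$. It therefore has the form (6), with different coefficients $\beta$, and yields a $(0,C^k+1)$-scorer.

For each triple $(T,h,h')$, this random scorer violates the faithfulness implication with probability at most $\delta$. Averaging over the given distribution and fixing the randomness proves the claim. □
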